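\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{myDef}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Probable-Core Payments That Never Reward Degraded Data in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payments in federated learning should elicit truthful data, keep coalitions from leaving, and need few model evaluations. Ji, Xu, Ge and Li select payments from a sampled, $\delta$-probable core, but only bound the gain from false data. We remove this gain and determine how much surplus the participants must give up in return. We assume that coalition worths are evaluated exactly, and that false data raises the worth of neither the grand coalition nor a leave-one-out coalition. Suppose the core is nonempty. Let $V$ be the largest total surplus it allows the $n$ participants, and let $\mu$ be the largest marginal contribution. For uniformly sampled coalitions, we give an exactly truthful closed-form mechanism with $n+\tilde O(1/\delta)$ evaluations. With high probability it lies in the $\delta$-probable core and leaves the participants at least $V-\sqrt{2L\mu V}$, where $L\sim\ln(1/\delta)$. This loss is optimal, including its constant, in the limit of large $V/\mu$ and then small $\delta$. In monotone games, the best fraction of $V$ that can be guaranteed for all $n$ is $\Theta(1/\log(1/\delta))$, even if stability is required at every coalition size. Over arbitrary sampling distributions, with truthfulness required only against false data that improves no coalition, the best fraction is $\Theta(\delta)$.
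\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning trains one model on data that remains with its owners \cite{mcmahan}. The server cannot inspect that data, so an owner may withhold records, add noise or corrupt labels. A subgroup of owners may also find that it would do better with the server alone. Payments have to discourage both kinds of behavior, and they have to be computed without evaluating a model for every coalition.

Each requirement has a familiar solution. If false data cannot improve the global model, a VCG-like payment is truthful \cite{nix}, but it need not lie in the core. Core-selecting rules restore stability \cite{daymilgrom}, typically by projecting the VCG surplus onto the core \cite{daycramton}. The exponentially many core constraints can be replaced by a sample, which gives an allocation that a random coalition blocks with probability at most $\delta$ \cite{balcan,balkanski,yan}. Ji et al.\ \cite{ji} combine these ideas for data sharing. They ask for incentive compatibility, individual rationality, coalitional rationality and computational efficiency. Their mechanism uses $O(n/\delta^2)$ sampled coalitions and bounds the gain from false data, without eliminating it.

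Later work has developed the computation and use of the least core \cite{gemp,ni,harris} and, separately, truthful data valuation \cite{fan,sim}. Classical results show that truthfulness and the core are hard to combine. In auctions they conflict whenever the VCG outcome is outside the core \cite{goeree}. In data sharing, truthfulness against degraded data amounts to coalitional monotonicity, which no core rule satisfies on all games with a nonempty core \cite{young}. The server, however, is a veto player, and Arin and Feltkamp \cite{arin} show that games with a veto player admit monotone core rules. Indeed, giving the whole surplus to the server is one.

The real question is therefore how much a truthful, stable and efficient mechanism can leave to the participants. We measure this against $V$, their largest total surplus in the core. In the exact core the guaranteed fraction of $V$ must vanish as $n$ grows (Theorem~\ref{thm:weak}). We show that in the probable core it need not. Sampling, introduced in \cite{ji} to save computation, thus also makes truthfulness affordable in large federations. To our knowledge, no earlier mechanism combines exact truthfulness and the probable core with a fraction of $V$ independent of $n$. Table~\ref{tab} summarizes the bounds.

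\begin{table}[ht]
\centering
\caption{Fraction of $V$ that can be guaranteed in monotone games for all $n$, up to constants. Here $L\sim\ln(1/\delta)$, and the failure probability is at most $\delta$.}
\label{tab}
\begin{tabular}{llll}
\hline
Coalitions tested & Truthfulness & Achieved & Upper bound\\ \hline
Uniform & strong IC & $1/L$ & $1/L$\\
Every size & strong IC & $1/L$ & $1/L$\\
Any distribution & IC & $\delta$ & $\delta$\\
Every size & IC & $1/L$ & $(\ln L)/L$\\
Uniform & IC & $1/L$ & $1/\sqrt L$\\ \hline
\end{tabular}
\end{table}

Incentive compatibility (IC) rules out gains from false data that improves no coalition. Strong IC rules out gains from any false data that improves no coalition of size $n$ or $n-1$. Assuming exact evaluation of worths, we make three contributions.
\begin{enumerate}
\item We give a strongly IC mechanism that solves no optimization program. Under uniform sampling it uses $n+\tilde O(1/\delta)$ evaluations and returns the VCG surplus whenever that is in the core. If the core is nonempty, then with high probability it lies in the probable core and loses at most $\sqrt{2L\mu V}$, where $\mu$ is the largest marginal contribution. In monotone games it retains $\Omega(V/L)$, and a scaled version does so with stability at every coalition size.
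\item We prove that no strongly IC mechanism has better guarantees, whatever its number of evaluations. The fraction $1/L$ is optimal in order, and the additive loss has the optimal leading constant.
\item We prove that the best fraction for IC mechanisms over all sampling distributions is $\Theta(\delta)$.
\end{enumerate}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:exact} gives the payment rule, and Section~\ref{sec:sample} its sampled form and guarantees. Section~\ref{sec:limits} proves the limits. Section~\ref{sec:general} treats arbitrary distributions, and Section~\ref{sec:end} concludes.

\section{Background and Problem Formulation}\label{sec:model}

\subsection{The Data Sharing Game}
There is a server $0$ and a set $N=\{1,\dots,n\}$ of participants, with $n\ge2$. The inputs determine a game $w:2^N\to\mathbb R_+$ with $w(\emptyset)=0$, where $w(S)$ is the worth of the model that $S$ builds with the server. One \emph{evaluation} returns one value $w(S)$. The game is \emph{monotone} if $w(S)\le w(S')$ for $S\subseteq S'$. We write $x(T)=\sum_{i\in T}x_i$ and $a_+=\max\{a,0\}$.

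A mechanism, possibly randomized, chooses a surplus $\pi_i$ for each participant. It pays $i$ this surplus minus $i$'s valuation of the model, and the server keeps $\pi_0=w(N)-\pi(N)$. We take valuations relative to baselines fixed before the inputs are chosen, so $\pi_i$ is $i$'s utility. (In \cite{ji} the observed baseline depends on the input.) A vector $\pi$ is \emph{feasible} if $\pi\ge0$ and $\pi(N)\le w(N)$.

It is convenient to name a coalition by the set $T$ that it leaves out. Put
\begin{equation}
c(T)=w(N)-w(N\setminus T),\qquad m_i=c(\{i\}).
\end{equation}
Then $m$ is the VCG surplus vector, and the core constraint $\pi_0+\pi(N\setminus T)\ge w(N\setminus T)$ reads $\pi(T)\le c(T)$. We say that $T$ \emph{blocks} $\pi$ if $\pi(T)>c(T)$.

\begin{myDef}[Core and probable core \cite{yan,ji}]
The core consists of the feasible vectors that no set blocks. For a distribution $P$ on $2^N$, the $\delta$-probable core consists of the feasible vectors $\pi$ with
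\begin{equation}
\Pr_{T\sim P}[\pi(T)>c(T)]\le\delta .
\end{equation}
\end{myDef}

The core is nonempty exactly when $c\ge0$, which holds in every monotone game. In that case we put
\begin{equation}
V=\max\{x(N):x\text{ in the core}\},\qquad \mu=\max_i m_i .
\end{equation}
Every core vector satisfies $x\le m$, so $V\le\min\{m(N),c(N)\}$.

Let $U$ be the uniform distribution on $2^N$, and $U_s$ the uniform distribution on sets of size $s$. A distribution is \emph{anonymous} if it is a mixture of $U_0,\dots,U_n$. Both $U$ and \emph{Shapley sampling}, the equal mixture, are anonymous.

\subsection{Problem Formulation}
A false input by participant $i$ replaces $w$ by a game $w'$ with $w'(S)=w(S)$ whenever $i\notin S$. We call it \emph{degrading} if $w'(S)\le w(S)$ for all $S$, and \emph{weakly degrading} if this holds for $|S|\ge n-1$. Ji et al.\ assume that false data does not improve the global model. Weak degradation extends that assumption to the leave-one-out models, and allows smaller coalitions to improve. We consider the following properties.

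\begin{itemize}
\item \textbf{Incentive Compatibility:} $\E\pi_i(w')\le\E\pi_i(w)$ for every degrading input of $i$. \emph{Strong IC} requires this for every weakly degrading input.
\item \textbf{Individual Rationality:} The output is always feasible. We require this of every mechanism.
\item \text{\bf Stability:} The mechanism is \emph{$(\delta,\Delta)$-stable} for $P$ if, in every game with nonempty core, its output is in the $\delta$-probable core with probability at least $1-\Delta$.
\item \textbf{Computational Efficiency:} The numbers of evaluations and arithmetic operations are polynomial in $n$, $1/\delta$ and $\log(1/\Delta)$.
\end{itemize}

Our mechanisms satisfy their incentive inequalities for every outcome of their randomness. Our impossibility results use the inequalities only in expectation, and only on monotone games.

\section{Truthful Core-selecting Mechanism}\label{sec:exact}

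Projecting $m$ onto the core is not IC. Take $n=4$. Let $c(T)=1$ on singletons and on $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, and let $c(T)=4$ on the other nonempty sets. The projection gives everyone $1/2$. If participant~1 lowers $w(\{1,2\})$ from $3$ to $0$, the constraint on $\{3,4\}$ becomes slack, and the projection moves to $(2/3,1/3,2/3,1)$. Participant~1 gains by loosening a constraint on other participants.

We prevent this by letting each participant answer only to the constraints in which it appears. Fix $\lambda\ge1$ and define the \emph{discount} of $T$ as
\begin{equation}\label{eq:tau}
\tau(T)=\min\Big\{t\ge0:\sum_{j\in T}(m_j-t)_+\le\lambda\,c(T)_+\Big\}.
\end{equation}
It is found by sorting $m$. Participant $i$ receives
\begin{equation}\label{eq:pay}
\pi_i=(m_i-\tau_i)_+/\lambda,
\end{equation}
where $\tau_i$ is computed from the discounts of sets containing $i$. Subtracting a common amount from all VCG surpluses to meet one budget constraint is the Threshold rule of Parkes, Kalagnanam and Eso \cite{parkes}. Here every set has its own threshold, and every participant combines a different list of them.

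\begin{lemma}\label{lem:ic}
Suppose each $\tau_i$ is a maximum of order statistics of lists of values $\tau(T)$. Suppose the sets in these lists contain $i$, and that the sets and ranks do not depend on $w$. Then \eqref{eq:pay} is strongly IC.
\end{lemma}
\begin{IEEEproof}
Consider a weakly degrading input of $i$, and let $D=w(N)-w'(N)\ge0$. Then $m'_j\ge m_j-D$ for all $j$. For $T\ni i$ we have $c'(T)=c(T)-D$, and in particular $m'_i=m_i-D$. For such a $T$,
\begin{equation}
\begin{aligned}
\sum_{j\in T}(m_j-D-\tau'(T))_+&\le\sum_{j\in T}(m'_j-\tau'(T))_+\\
&\le\lambda c'(T)_+\le\lambda c(T)_+ .
\end{aligned}
\end{equation}
Hence $\tau(T)\le\tau'(T)+D$. Order statistics and maxima preserve this inequality, so $\tau_i\le\tau'_i+D$. It follows that $m'_i-\tau'_i\le m_i-\tau_i$.
\end{IEEEproof}

\begin{theorem}\label{thm:exact}
With $\lambda=1$ and $\tau_i=\max_{T\ni i}\tau(T)$, rule \eqref{eq:pay} is strongly IC. It selects from the core whenever the core is nonempty, and it equals $m$ whenever $m$ is in the core.
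\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:ic} gives strong IC. Every $i\in T$ has $\tau_i\ge\tau(T)$, so $\pi(T)\le c(T)_+$. If $m$ is in the core, all discounts are zero.
\end{IEEEproof}

\section{Efficient Truthful Mechanism based on Sampling}\label{sec:sample}

The exact rule needs $2^n$ evaluations, and a single exceptional set can impose a large discount. We therefore replace the maximum by a sample quantile. For $0<\delta\le1/2$ and $0<\Delta<1$, put
\begin{equation}\label{eq:par}
\eta=\frac{\delta}{2+2\ln(2/\delta)},\quad L=\ln\frac{24}{\eta},\quad g=\Big\lceil4\ln\frac{2n^2}{\Delta}\Big\rceil .
\end{equation}
Thus $L\sim\ln(1/\delta)$ as $\delta\to0$. The mechanism has two versions, each with a list $\mathcal Q$ of distributions. The \emph{uniform version} has $\mathcal Q=\{U\}$ and $\lambda=1$. The \emph{all-sizes version} has $\mathcal Q=\{U_1,\dots,U_n\}$ and $\lambda=6L+9$. Let $p_Q=\Pr_Q[i\in T]$, which is $1/2$ for $U$ and $s/n$ for $U_s$.

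\begin{enumerate}[Step 1:]
\item Evaluate $w(N)$ and every $w(N\setminus\{i\})$, and compute $m$ and $\tau(N)$.
\item For each $Q\in\mathcal Q$, draw $\lceil2g/(p_Q\eta)\rceil$ independent sets $T\sim Q$. For each of them, evaluate $w(N\setminus T)$ and compute $\tau(T)$.
\item Among the samples from $Q$ that contain $i$, let $\tau_{i,Q}$ be the $g$th largest discount, counted with multiplicity. If there are fewer than $g$ such samples, let it be $0$.
\item Set $\tau_i=\max\{\tau(N),\max_Q\tau_{i,Q}\}$ and apply \eqref{eq:pay}.
\end{enumerate}

The uniform version makes $n+O(g/\eta)$ evaluations, and the all-sizes version makes $O(gn\log n/\eta)$.

\subsection{Truthfulness and Stability}

\begin{lemma}\label{lem:bin}
Let $0<a\le1$, and let $Z$ count the successes in $\lceil2g/a\rceil$ independent trials with success probability $q$. If $q\ge a$, then $\Pr[Z<g]\le e^{-g/4}$. If $q\le a/12$, then $\Pr[Z\ge g]\le e^{-g/4}$.
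\end{lemma}
\begin{IEEEproof}
In the first case $\E Z\ge2g$, and the Chernoff bound gives $\Pr[Z\le\E Z/2]\le e^{-\E Z/8}$. In the second, $\E Z\le(2g+1)/12\le g/4$, so $\Pr[Z\ge g]\le(e\E Z/g)^g\le(e/4)^g\le e^{-g/4}$.
\end{IEEEproof}

Each participant ignores its own small family of constraints, so a direct union bound would lose a factor $n$. The next proof avoids this loss because all the families are cut out by the same function $\tau$.

\begin{theorem}\label{thm:stable}
Both versions are strongly IC and feasible, and satisfy $\pi_i\le(m_i)_+$. The uniform version returns $m$ whenever $m$ is in the core. If the core is nonempty, then with probability at least $1-\Delta/2$ the output is in the $\delta$-probable core for every $Q\in\mathcal Q$. For the all-sizes version, it is then in the $\delta$-probable core for every anonymous distribution.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:ic} applies to each fixed sample. Feasibility follows from $\tau_i\ge\tau(N)$, and $\pi_i\le(m_i)_+$ from $\tau_i\ge0$. If $m$ is in the core, all discounts vanish.

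Now assume $c\ge0$. Fix $Q$, write $p=p_Q$, and let
\begin{equation}
t_i=\min\{t\ge0:\Pr\nolimits_Q[i\in T,\ \tau(T)>t]\le p\eta\}.
\end{equation}
If $t_i>0$, then $\Pr_Q[i\in T,\ \tau(T)\ge t_i]>p\eta$. So by Lemma~\ref{lem:bin}, $\tau_i\ge t_i$ except with probability $e^{-g/4}$. This holds for all $i$ and $Q$ except with probability $n^2e^{-g/4}\le\Delta/2$. Assume that it does.

Order the participants by increasing $t_i$. If $T$ blocks, some $i\in T$ has $\tau_i<\tau(T)$. The first member $j$ of $T$ in this order then has $t_j\le t_i<\tau(T)$. Let $X$ consist of the first $h=\min\{n,\lceil\ln(2/\delta)/p\rceil\}$ participants. Blocking sets that meet $X$ have probability at most
\begin{equation}
hp\eta\le(1+\ln(2/\delta))\eta=\delta/2 .
\end{equation}
If $h=n$, there are no others. If $h<n$, the sets that miss $X$ have probability at most $(1-p)^h\le\delta/2$, under both $U$ and $U_s$. The last claim follows by taking mixtures, since $\emptyset$ never blocks.
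\end{IEEEproof}

\subsection{Surplus of the Participants}

The mechanism never looks for an optimal core vector. We show instead that one common discount leaves a large total and satisfies almost all constraints.

\begin{lemma}\label{lem:cert}
Assume $c\ge0$. Fix $t\ge0$ and put $y_j=(m_j-t)_+$. Suppose that $y(N)\le\lambda c(N)$ and that, for all $i$ and $Q\in\mathcal Q$,
\begin{equation}\label{eq:cert}
\Pr\nolimits_Q[i\in T,\ y(T)>\lambda c(T)]\le p_Q\eta/12 .
\end{equation}
Then $\pi\ge y/\lambda$ with probability at least $1-\Delta/2$.
\end{lemma}
\begin{IEEEproof}
We have $\tau(T)>t$ exactly when $y(T)>\lambda c(T)$. Thus $\tau(N)\le t$. By Lemma~\ref{lem:bin}, all $\tau_{i,Q}$ are at most $t$, except with probability $n^2e^{-g/4}\le\Delta/2$.
\end{IEEEproof}

\begin{theorem}\label{thm:uniform}
If the core is nonempty, then with probability at least $1-\Delta/2$ the uniform version satisfies
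\begin{equation}\label{eq:add}
\pi(N)\ge V-\sqrt{2L\mu V}.
\end{equation}
If the game is monotone, then with the same probability
\begin{equation}\label{eq:mult}
\pi(N)\ge\max\Big\{\frac\mu2,\ V-\sqrt{2L\mu V}\Big\}\ge\frac{V}{16L}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $x$ be a core vector with $x(N)=V$, and put $u=\sqrt{2L\mu V}$. For \eqref{eq:add} we may assume $V>u$. Since $V\le m(N)$, there is $t\in[0,\mu]$ such that $y=(m-t)_+$ has $y(N)=V-u$.

From $0\le x_j\le m_j$ we obtain $x_j-y_j\le t$ and $y_j-x_j\le\mu-t$. Separating the two signs gives
\begin{equation}
\sum_j(x_j-y_j)^2\le t\,x(N)+(\mu-t)\,y(N)\le\mu V .
\end{equation}
Under $U$, the variable $y(T)-x(T)$ is a sum of independent terms and has mean $-u/2$. Hoeffding's inequality \cite{hoeffding} yields
\begin{equation}
\Pr[y(T)>x(T)]\le e^{-u^2/(2\mu V)}=\eta/24 .
\end{equation}
Since $x(T)\le c(T)$ and $p_U=1/2$, Lemma~\ref{lem:cert} proves \eqref{eq:add}.

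For a monotone game with $\mu>0$, consider also the $t$ with $y(N)=\mu/2$. It satisfies $t\ge\mu/2$. If $y(T)>0$, some $j\in T$ has $m_j>t$, so $c(T)\ge m_j>\mu/2\ge y(T)$. Thus no set blocks $y$. Applying Lemma~\ref{lem:cert} to the better of the two discounts gives the first inequality of \eqref{eq:mult}. For the second, either $\mu\ge V/(8L)$, or else $u\le V/2$.
\end{IEEEproof}

By \eqref{eq:add}, truthfulness costs a vanishing fraction of $V$ whenever $\mu L=o(V)$, that is, when no single participant is too important.

The method also covers the strong $\epsilon$-core, which \cite{ji} uses when the core is empty. Fix $\epsilon$ in advance and add it to $c(T)$ for $\emptyset\ne T\ne N$, and hence to each $m_i$. If the strong $\epsilon$-core is nonempty, the proofs of Lemma~\ref{lem:ic}, Theorem~\ref{thm:stable} and \eqref{eq:add} apply unchanged, with $V$ and $\mu$ defined by the new $c$.

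Uniform sampling mostly tests coalitions of size near $n/2$. The next result shows that the fraction $\Omega(1/L)$ survives when every size is protected.

\begin{theorem}\label{thm:sizes}
In every monotone game, with probability at least $1-\Delta/2$ the all-sizes version satisfies
\begin{equation}
\pi(N)\ge\frac{V}{12L+18}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Assume $V>0$, and let $x$ be a core vector with $x(N)=V$. Choose $t>0$ such that $y=(m-t)_+$ has $y(N)=V/2$. Put $z_j=\min\{x_j,t\}$. Then $x_j\le z_j+y_j$, so $z(N)\ge V/2$. It suffices to verify \eqref{eq:cert} for each $U_s$. For $s=1$ it follows from $y\le m$.

Fix $s\ge2$ and $i$, and condition on $i\in T$. The set $R=T\setminus\{i\}$ is a uniform $(s-1)$-subset of $N\setminus\{i\}$. With $B=\frac{s-1}{n-1}\cdot\frac V2$, we have
\begin{equation}
\E y(R)\le B,\qquad \E z(R)\ge B-t .
\end{equation}
A convex function of a sum sampled without replacement has expectation at most that obtained with replacement \cite[Theorem 4]{hoeffding}. So for $a\in[0,1]^N$ and $Z=a(R)$, we have $\E e^{Z}\le e^{2\E Z}$ and $\E e^{-Z}\le e^{-\E Z/2}$. Consequently each of the inequalities
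\begin{equation}\label{eq:tails}
Z\le2\E Z+L,\qquad Z\ge\E Z/2-L
\end{equation}
fails with probability at most $e^{-L}$.

Apply the second inequality with $a_j=z_j/t$. This gives
\begin{equation}\label{eq:B}
B\le2z(R)+(2L+1)t .
\end{equation}
Apply the first with $a_j=\min\{1,Ly_j/B\}$. Here $\E Z\le L$, so $a(R)\le3L$. Let $Y=\max_{j\in T}y_j$. For $j\in R$ we have $y_j\le a_j(B/L+Y)$, and hence
\begin{equation}\label{eq:Y}
y(R)\le3B+3LY .
\end{equation}

Suppose that \eqref{eq:B} and \eqref{eq:Y} hold and $y(T)>0$. Some member of $T$ has marginal contribution $t+Y$, so monotonicity gives $c(T)\ge t+Y$. Also $c(T)\ge x(T)\ge z(R)$. Therefore
\begin{equation}
\begin{aligned}
y(T)&\le6z(R)+(6L+3)t+(3L+1)Y\\
&\le(6L+9)\,c(T)=\lambda c(T).
\end{aligned}
\end{equation}
The conditional failure probability is at most $2e^{-L}=\eta/12$, which proves \eqref{eq:cert}. Since $y(N)\le c(N)$, Lemma~\ref{lem:cert} gives $\pi(N)\ge V/(2\lambda)$.
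\end{IEEEproof}

\section{Limits of Truthful Core Selection}\label{sec:limits}

The following bounds hold even if the mechanism knows the entire reported game. We specify games through $c$: any monotone $c$ with $c(\emptyset)=0$ comes from the monotone game $w(S)=c(N)-c(N\setminus S)$.

\begin{theorem}\label{thm:strong}
Let $k\ge2$ be an integer and $n\ge k^2+k-1$. Let $q\ge1$ satisfy $\Pr[\mathrm{Bin}(k,1/2)\le q]>2\delta$. For every strongly IC mechanism that is $(\delta,\Delta)$-stable for $U$, there is a monotone game with $V=k$, $\mu=1$ and
\begin{equation}
\E\pi(N)\le2q+1+\Delta k .
\end{equation}
\end{theorem}
\begin{IEEEproof}
For $|I|=k$ and $|J|=k-1$, define games $w^I$ and $w_J$ by setting, for $T\ne\emptyset$,
\begin{equation}
\begin{aligned}
c^I(T)&=\max\{1,|T\cap I|\},\\
c_J(T)&=|T\cap J|+\mathbf 1[T\not\subseteq J].
\end{aligned}
\end{equation}
Both are monotone, with $w(N)=k$ and all $m_j=1$. The indicator of $I$ is in the core of $w^I$, so that game has $V=k$.

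If $I=J\cup\{i\}$, the two functions agree on all sets containing $i$ and on all singletons. Thus $w^I$ results from $w_J$ by a weakly degrading input of $i$, and $\E\pi_i(w^I)\le\E\pi_i(w_J)$. Summing, and using feasibility in each $w_J$,
\begin{equation}
\sum_I\sum_{i\in I}\E\pi_i(w^I)\le k\binom n{k-1}.
\end{equation}
So for some $I$, the game $w^I$ has $\E\pi(I)\le k^2/(n-k+1)\le1$.

In this game, consider a vector with $\pi(N\setminus I)>2q$. By complementation, $\pi(T\setminus I)>q$ with probability at least $1/2$. Independently, $|T\cap I|\le q$ with probability more than $2\delta$. When both occur, $T$ blocks. Such a vector is therefore outside the $\delta$-probable core, and $\E\pi(N\setminus I)\le2q+\Delta k$.
\end{IEEEproof}

Two choices of parameters show that Section~\ref{sec:sample} is tight.

\emph{The fraction.} For $\delta\le1/4$, take $k=\lfloor\log_2(1/\delta)\rfloor$ and $q=1$. The hypothesis holds because $(k+1)2^{-k}>2\delta$. The participants receive at most the fraction $3/k+\Delta$ of $V$. For $\Delta\le\delta$ this matches Theorem~\ref{thm:uniform} up to a constant. It also matches Theorem~\ref{thm:sizes}, since stability at every size implies stability for $U$.

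\emph{The additive loss.} Fix $\delta<1/4$, and let $k\to\infty$ with $\Delta=o(k^{-1/2})$. Let $z_\delta$ be the $(1-2\delta)$-quantile of the standard normal distribution. By the central limit theorem we can take $2q=k-(z_\delta-o(1))\sqrt k$. The expected loss is then at least $(z_\delta-o(1))\sqrt{\mu V}$. As $\delta\to0$, we have $z_\delta\sim\sqrt{2L}$, which is the coefficient in \eqref{eq:add}.

The false inputs in this proof raise the worth of some smaller coalitions, so the proof needs strong IC. For IC we use a connection with cross-monotonic cost sharing. Partition $N$ into parts of size $k$, and let $h(T)$ be the largest intersection of $T$ with a part. For nonempty $X\subseteq N$, define a monotone game $w[X]$ by
\begin{equation}\label{eq:active}
c[X](T)=h(T)\,\mathbf 1[T\cap X\ne\emptyset].
\end{equation}

\begin{lemma}\label{lem:cross}
If $X$ contains a part, then $w[X]$ has $V=k$. If $i\in X\subseteq X'$, every IC mechanism satisfies
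\begin{equation}
\E\pi_i(w[X'])\le\E\pi_i(w[X]).
\end{equation}
\end{lemma}
\begin{IEEEproof}
In all these games the grand coalition has worth $k$. The indicator of a part contained in $X$ is in the core, which proves the first claim. Next, $c[X']\ge c[X]$, with equality on sets containing $i$. Hence $w[X']$ results from $w[X]$ by a degrading input of $i$.
\end{IEEEproof}

The next proof adapts the multipartite set cover example of Immorlica, Mahdian and Mirrokni \cite{imm}.

\begin{theorem}\label{thm:weak}
Let $n=k^2$ with $k\ge2$. Suppose that $P$ gives probability more than $\delta$ to each nonempty set of size at most $k$. For every IC mechanism that is $(\delta,\Delta)$-stable for $P$, some monotone game has $V=k$ and $\E\pi(N)\le2+2\Delta k$.
\end{theorem}
\begin{IEEEproof}
Use $k$ parts $N_1,\dots,N_k$. Form $A$ by choosing one uniform element from each part, independently. Choose $a$ uniformly, let $i$ be the element of $A\cap N_a$, and put $X=A\cup N_a$. Expectations below include these choices.

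In the $\delta$-probable core, no set of size at most $k$ blocks. Since $c[A](A)=1$, the members of $A$ receive at most $1+\Delta k$ in expectation in $w[A]$. Given $X$, the element $i$ is uniform in $N_a$. Given $A$, it is uniform in $A$. By Lemma~\ref{lem:cross},
\begin{equation}
\begin{aligned}
\E\sum_{j\in N_a}\pi_j(w[X])&=k\,\E\pi_i(w[X])\\
&\le k\,\E\pi_i(w[A])\le1+\Delta k .
\end{aligned}
\end{equation}
In the probable core of $w[X]$, participants outside $X$ receive nothing, and $A\setminus N_a$ receives at most $1$. So the participants outside $N_a$ also receive at most $1+\Delta k$ in expectation. Some $X$ therefore satisfies the claim.
\end{IEEEproof}

For Shapley sampling, the hypothesis holds if $(k^2+1)(ek)^k<1/\delta$. With $\Delta\le\delta$, the guaranteed fraction is thus $O((\ln L)/L)$. Even among IC mechanisms, Theorem~\ref{thm:sizes} is optimal up to a factor $O(\log\log(1/\delta))$. For $U$, the condition $2^{k^2}<1/\delta$ gives $O(1/\sqrt L)$. Taking $\delta=\Delta=0$ bounds the fraction in the exact core by $2/\sqrt n$ for square $n$.

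\section{Arbitrary Sampling Distributions}\label{sec:general}

The sampling theorem of \cite{ji} allows any distribution $P$, so participants may tend to leave in correlated groups. A fraction independent of $n$ is still possible, but it is exponentially smaller. The following mechanism pays a single participant, possibly more than its marginal contribution. Its purpose is to establish the optimal order.

\begin{enumerate}[Step 1:]
\item With $g$ as in \eqref{eq:par}, draw $\lceil2g/\delta\rceil$ independent sets from $P$ and compute $c(T)$ for each.
\item Let $b_i$ be the minimum of $w(N)$ and the $g$th smallest $c(T)$ among samples containing $i$. If there are fewer than $g$ such samples, let $b_i=w(N)$.
\item Select the participant $i$ with the largest $b_i$, breaking ties by index. Give it surplus $(b_i)_+$, and give the others zero.
\end{enumerate}

\begin{theorem}\label{thm:any}
For every $P$, this mechanism is IC and feasible. If the core is nonempty, then with probability at least $1-\Delta$ its output is in the $\delta$-probable core and satisfies $\pi(N)\ge\delta V/12$.
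\end{theorem}
\begin{IEEEproof}
Feasibility is immediate. Suppose a degrading input of $i$ lowers $w(N)$ by $D$. Then $c'(T)\ge c(T)-D$, with equality if $i\in T$. Hence $b'_i=b_i-D$, and $b'_j\ge b_j-D$ for all $j$. If $i$ is selected after the change, it was also selected before, with at least the same surplus.

Assume $c\ge0$. Let $\beta_i$ be the largest $v\in[0,w(N)]$ with $\Pr_P[i\in T,\ c(T)<v]\le\delta$. If $\beta_i<w(N)$, then $\Pr_P[i\in T,\ c(T)\le\beta_i]>\delta$. By Lemma~\ref{lem:bin}, $b_i\le\beta_i$ for all $i$, except with probability $ne^{-g/4}$. A blocking set must contain the selected $i$ and have $c(T)<b_i$. This proves stability.

Finally, let $x$ be a core vector with $x(N)=V>0$, and put $v=\delta V/12$. Then
\begin{equation}
\sum_ix_i\Pr[i\in T,\ c(T)<v]=\E\big[x(T)\mathbf 1[c(T)<v]\big]\le v .
\end{equation}
So some $i$ has $\Pr[i\in T,\ c(T)<v]\le\delta/12$. By Lemma~\ref{lem:bin}, this $i$ has $b_i\ge v$, except with probability $e^{-g/4}$. The total failure probability is at most $(n+1)e^{-g/4}\le\Delta$.
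\end{IEEEproof}

In Theorem~\ref{thm:weak}, each decisive constraint is exponentially unlikely. To match Theorem~\ref{thm:any}, we construct a distribution under which the decisive constraints have total probability $\Omega(1/k)$ in every game of the family.

\begin{theorem}\label{thm:anylower}
For every $0<\delta\le1/48$ there are $n$ and $P$ with the following property. For every IC mechanism that is $(\delta,\Delta)$-stable for $P$, some monotone game has $V>0$ and
\begin{equation}
\E\pi(N)\le(48\delta+\Delta)V .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $k=\lceil1/(8\delta)\rceil-1$ and $r=k^2$, so that $1/(16\delta)\le k<1/(8\delta)$. The participants are the pairs $(f,a)$ with $f\in\mathbb Z_k^r$ and $a\in\{1,\dots,r\}$. Write $e_a$ for the $a$th unit vector. The parts in \eqref{eq:active} are the lines
\begin{equation}
\ell(f,a)=\{(f+te_a,a):t\in\mathbb Z_k\}.
\end{equation}
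To sample from $P$, choose $\nu\in\{0,1\}^r$ and $v\in\mathbb Z_k$ uniformly and independently. Output one of the following two sets, each with probability $1/2$:
\begin{equation}
\begin{aligned}
H(\nu,v)&=\{(f,b):\nu\cdot f=v\},\\
H'(\nu,v)&=\{(f,b):\nu\cdot f=v,\ \nu_b=1\}.
\end{aligned}
\end{equation}
Each $H'(\nu,v)$ meets every line at most once, so $h(H'(\nu,v))\le1$.

For a pair $(f,a)$, let $\ell=\ell(f,a)$ and
\begin{equation}
A_f=\{f\}\times\{1,\dots,r\},\qquad X=\bigcup_{t\in\mathbb Z_k}A_{f+te_a}.
\end{equation}
Since $\ell\subseteq X$, the game $w[X]$ has $V=k$. We bound the surplus of three groups in this game.

\emph{Participants outside $X$.} Let $(f',b)\notin X$. Then $f'-f$ is nonzero in some coordinate other than $a$. With probability at least $1/4$, we therefore have both $\nu_a=0$ and $\nu\cdot f'\ne\nu\cdot f$. For such $\nu$, the set $H(\nu,\nu\cdot f')$ contains $(f',b)$ and misses $X$, so its value under $c[X]$ is zero. These draws have total probability at least $1/(8k)>\delta$. In the $\delta$-probable core, $(f',b)$ thus receives nothing.

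\emph{Participants in $X\setminus\ell$.} If $\nu_a=0$, then $H'(\nu,\nu\cdot f)$ contains every member $(f',b)$ of $X$ with $\nu_b=1$. Pair each such $\nu$ with the vector obtained by flipping all coordinates except $a$. The two corresponding sets cover $X\setminus\ell$, and each has value at most $1$ under $c[X]$. If $\pi(X\setminus\ell)>2$, one set of every pair blocks. The blocking probability is then at least $\frac12\cdot\frac14\cdot\frac1k>\delta$. So $\pi(X\setminus\ell)\le2$ in the $\delta$-probable core.

These two groups together receive at most $2+\Delta k$ in expectation.

\emph{Participants in $\ell$.} Now choose $(f,a)$ uniformly. Given $\ell$, which determines $X$, the pair $(f,a)$ is uniform in $\ell$. Given $f$, it is uniform in $A_f$. Lemma~\ref{lem:cross} and feasibility in $w[A_f]$ give
\begin{equation}
\E\sum_{j\in\ell}\pi_j(w[X])\le k\,\E\pi_{(f,a)}(w[A_f])\le\frac{k^2}{r}=1 .
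\end{equation}
Hence some $X$ has $\E\pi(N)\le3+\Delta k\le(48\delta+\Delta)k$.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}

With coalitional rationality relaxed to the probable core, as in \cite{ji}, exact truthfulness against degraded data can be combined with individual rationality, computational efficiency and a share for the participants that does not vanish with their number. In monotone games, the optimal share is $\Theta(1/\log(1/\delta))$ under strong IC, both for uniform sampling and for stability at every size. It is $\Theta(\delta)$ under IC over arbitrary distributions. Under uniform sampling and strong IC we also determined the leading constant of the additive loss.

Two gaps remain for mechanisms that are IC but not strongly IC. Our bounds differ by a factor $\sqrt L$ under uniform sampling, and by a factor $\ln L$ for stability at every size. The results also concern a single game with exactly evaluated worths. They do not cover evaluation noise, or inputs that influence later training rounds.

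\end{document}
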